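# SHARP CONDITIONS FOR THE CONSISTENCY OF SMOOTHED FUNCTIONAL PRINCIPAL COMPONENTS IN ROUGHNESS AND OTHER STRONG NORMS

Claude

*Autonomous unpublished manuscript*

Silverman's smoothed principal components are consistent in $L^2$ whenever the smoothing parameter $\alpha_n$ tends to zero. Here the error is measured in stronger norms, including the roughness penalty itself. The curves are independent, identically distributed and fully observed, but need not be smooth, and the index of the component is fixed. Consider the penalty $\int f''^2$ and the processes with $E\|X\|^p<\infty$, $p>2$, whose eigenfunctions have finite roughness. It is shown that a sequence $\alpha_n\to0$ makes the roughness of the error tend to zero almost surely for all these processes if and only if $\alpha_n$ is at least of order $n^{-\min(1,\,2-4/p)}$. No iterated logarithm appears. Corresponding thresholds are found for uniform convergence of the estimates and their derivatives. When $p=2$, no estimator of any kind is consistent in these norms for the whole class. Under additional, known smoothness of the eigenfunctions an almost sure rate is obtained, and for the leading eigenfunction it is shown to be the minimax rate over moment classes. For each Gaussian process with smooth eigenfunctions and simple eigenvalues, a necessary and sufficient condition for consistency in probability is given.

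*AMS subject classifications.* Primary 62H25, 62G20; secondary 60B12.

*Key words and phrases.* Consistency, derivatives, functional data analysis, heavy tails, PCA, roughness penalty, smoothing.

## 1. Introduction.

Let $X_1,\dots,X_n$ be independent copies of a random function $X$ on a bounded interval $\mathcal J$, and let $\gamma_1,\gamma_2,\dots$ be the eigenfunctions of its covariance operator. Silverman (1996) estimated the $\gamma_j$ by maximizing sample variance subject to orthonormality in the inner product $(f,g)+\alpha[f,g]$, where $[f,f]$ is a roughness penalty such as $\int f''^2$. His Theorem 1 states that the estimates $\tilde\gamma_j$ converge almost surely in $L^2$ if $\alpha\to0$. It assumes a strictly positive-definite covariance with finite trace, simple eigenvalues and eigenfunctions of finite roughness.

Convergence in $L^2$ also holds with no smoothing at all [Dauxois, Pousse and Romain (1982)]. It does not show that the method recovers the slopes or curvatures of the $\gamma_j$. About the roughness of the estimates, Silverman's proof gives only $[\tilde\gamma_j,\tilde\gamma_j]=o(1/\alpha)$.

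In this paper we determine when the roughness of the *error* tends to zero. For the penalty $\int f''^2$ and $\alpha\to0$, this happens almost surely, for every process satisfying Silverman's assumptions and $E\|X\|^4<\infty$, exactly when $n\alpha$ is bounded away from zero. The threshold is found for every moment of order greater than 2 and for a general family of norms. Under Silverman's assumptions alone, we show that no estimator has the stronger property for all processes.

The closest earlier work is that of Qi and Zhao (2011), who proved existence of the estimates and obtained bias bounds, rates and asymptotic normality. Lakraj and Ruymgaart (2017) derived consistency and limit laws by perturbation theory in a general Hilbert space, and Bali, Boente, Tyler and Wang (2011) proved consistency of robust versions. As far as we know, the error in these results is measured in $L^2$, or in a norm that gives the penalty the vanishing weight $\alpha$. A vanishing weight is also used by He, Huang and He (2024), for penalized splines with sparse data.

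Supremum-norm results for other estimators are given by Li and Hsing (2010) and Holzmann and Wilk (2026), starting from a uniformly consistent estimate of the covariance function. We borrow their device of passing to a stronger norm through the eigenvalue equation, but make no continuity assumption on the curves or their covariance.

There is also an analogy with linear inverse problems in which $n$ measurements of finite variance are averaged. Harrach, Jahn and Potthast (2020) proved mean square convergence when the norm of the regularized inverse is $o(n^{1/2})$, and introduced a factor $(\log\log n)^{1/2}$ to obtain almost sure convergence. In our problem, with fourth moments, the corresponding norm may be $O(n^{1/2})$ even for almost sure convergence, and this cannot be relaxed.

Section 2 fixes the notation, and Section 3 describes the norms. The consistency theorem and the impossibility theorem are stated and proved in Section 4. Rates of convergence are the subject of Section 5. Section 6 treats individual Gaussian processes, and Section 7 gives an example.

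## 2. Notation and background.

Write $H=L^2(\mathcal J)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{HS}$ the Hilbert–Schmidt norm, and $(f\otimes g)x=(g,x)f$. The letters $c$ and $C$ denote positive constants that may change from line to line.

We regard $X$ as a random element of $H$ with $EX=0$ and $E\|X\|^2<\infty$. It *has a $p$th moment* if $E\|X\|^p<\infty$; for $p=\infty$ this means that $\|X\|$ is bounded. Put
$$\Gamma=E\,X\otimes X,\qquad \hat\Gamma=n^{-1}\sum_{i=1}^nX_i\otimes X_i,\qquad \Delta=\Delta_n=\hat\Gamma-\Gamma .$$
The eigenvalues of $\Gamma$ are $\lambda_1\ge\lambda_2\ge\cdots$, with orthonormal eigenfunctions $\gamma_j$.

The penalty $[\cdot,\cdot]$ is a nonnegative symmetric bilinear form on a dense subspace $\mathcal S$ of $H$. We assume throughout that it is closed, that is, that $\mathcal S$ is complete under the squared norm $\|f\|^2+[f,f]$. There is then a self-adjoint operator $Q\ge0$ such that $\mathcal S$ is the domain of $Q^{1/2}$ and $[f,f]=\|Q^{1/2}f\|^2$. Let $\mathcal V$ be the domain of $Q$. The penalty $\int f''^2$ is closed, with or without periodicity, and for it $Q$ is the fourth derivative with periodic or natural boundary conditions.

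For $0<\alpha\le1$ let $S=S_\alpha=(I+\alpha Q)^{-1/2}$. By the spectral theorem, $\|S\|\le1$, $I-S^2=\alpha QS^2$, and
$$\|(I-S)x\|\le\|(I-S^2)x\|\to0\quad\text{as }\alpha\to0,\text{ for each }x\in H.\tag{1}$$

Let $\tilde\lambda_1\ge\tilde\lambda_2\ge\cdots$ be the eigenvalues of $S\hat\Gamma S$, with orthonormal eigenfunctions $a_j$. Since $S$ is an isometry from $H$ onto $\mathcal S$ with the penalized inner product, Silverman's estimates are $\tilde\lambda_j$ and $\tilde\gamma_j=Sa_j$. Ties may be resolved in any way. The normalized estimate $\gamma_j^*=\tilde\gamma_j/\|\tilde\gamma_j\|$ satisfies
$$\tilde\lambda_j\gamma_j^*=S^2\hat\Gamma\gamma_j^*.\tag{2}$$

Given $j$ with $\lambda_j>0$, let $P$ be the projection onto the eigenspace of $\lambda_j$. Let $\bar\gamma_j$ be a unit vector of this eigenspace nearest to $\gamma_j^*$, so that $\bar\gamma_j=P\gamma_j^*/\|P\gamma_j^*\|$ whenever $P\gamma_j^*\ne0$. If $\lambda_j$ is simple, then $\bar\gamma_j$ is $\gamma_j$ with the appropriate sign.

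Three standard results will be used.

(A) If $T$ and $T'$ are compact nonnegative operators, their ordered eigenvalues differ by at most $\|T-T'\|$. If the first two eigenvalues of $T$ differ by $\eta>0$, then leading unit eigenvectors of $T$ and $T'$ with nonnegative inner product differ in norm by at most $2^{3/2}\|T-T'\|/\eta$ [Bosq (2000), Lemmas 4.2 and 4.3].

(B) If $Y_i$ are centred i.i.d. elements of a separable Hilbert space and $E\|Y_1\|^q<\infty$, where $1\le q<2$, then $n^{-1/q}\sum_{i\le n}Y_i\to0$ almost surely [de Acosta (1981)].

(C) For a real random variable $Z$ with $0<EZ^4<\infty$, the Paley–Zygmund inequality gives $\operatorname{pr}(Z^2\ge EZ^2/2)\ge(EZ^2)^2/(4EZ^4)$.

## 3. Strengthening the norm.

### 3.1. *The order of a seminorm.*

The error will be measured by a seminorm $N$ on a linear space $\mathcal B$, where $\mathcal V\subset\mathcal B\subset H$. Set $N=\infty$ outside $\mathcal B$. For an operator $T$, write $N(T)=\sup_{\|x\|\le1}N(Tx)$.

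We say that $N$ *has order* $\theta$, where $0<\theta<1$, if there are constants $c_1,c_2>0$ such that
$$c_1\alpha^{-\theta}\le N(S_\alpha^2)\le c_2\alpha^{-\theta}\qquad\text{for }0<\alpha\le1.\tag{3}$$
A function $f\in\mathcal B$ is called *regular* if, as $\alpha\to0$,
$$N(f-S_\alpha^2f)\to0\qquad\text{and}\qquad\|f-S_\alpha^2f\|=O(\alpha^\theta).\tag{4}$$
Every $f\in\mathcal V$ is regular, because $f-S^2f=\alpha S^2Qf$.

Suppose that $N$ is *dominated by the penalty*, meaning that $N(f)^2\le C(\|f\|^2+[f,f])$ on $\mathcal S$. Then every $f\in\mathcal S$ is regular. The first part of (4) follows by applying (1) to $f$ and to $Q^{1/2}f$. For the second, the bound $\|Q^{1/2}S^2\|\le\alpha^{-1/2}$ shows both that $\theta\le\frac12$ and that $\|f-S^2f\|\le\alpha^{1/2}[f,f]^{1/2}$.

### 3.2. *Derivatives.*

Take the penalty $\int f''^2$, and let $N(f)$ be the $L^q$ norm of $f^{(k)}$, where $0\le k\le3$, $2\le q\le\infty$ and $(k,q)\ne(0,2)$. Then $N$ has order
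$$\theta=(k+\tfrac12-q^{-1})/4 .$$

For the upper bound in (3), let $g=S^2x$ with $\|x\|\le1$. Then $\|g\|\le1$ and $\|g''''\|\le1/\alpha$. The interpolation inequality $N(g)\le C(\|g\|^{1-\theta}\|g''''\|^\theta+\|g\|)$ of Nirenberg (1959) gives the bound.

For the lower bound, centre $\mathcal J$ at the origin and fix a nonzero smooth function $\psi$ with compact support in its interior. Put $g(t)=\alpha^{-1/8}\psi(\alpha^{-1/4}t)$. Then $g=S^2(g+\alpha g'''')$, the norm of $g+\alpha g''''$ does not depend on $\alpha$, and $N(g)=c\alpha^{-\theta}$.

The seminorms $\sup|f|$, $\sup|f'|$ and $[f,f]^{1/2}$ are dominated by the penalty, the first two by Sobolev's inequality. For these three, finite roughness is enough for regularity.

## 4. Consistency results.

### 4.1. *Statement of the theorems.*

From now on $N$ has order $\theta\in(0,1)$. For $2<p\le\infty$ define
$$\kappa=\min(\tfrac12,\,1-2/p).$$
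Call a process *standard* if $\Gamma$ is strictly positive-definite, its eigenvalues are simple and all its eigenfunctions lie in $\mathcal V$. A standard process satisfies all the assumptions of Silverman's theorem.

**THEOREM 1.** (i) *Suppose that $E\|X\|^2<\infty$ and $\lambda_j>0$. With probability 1, as $n\to\infty$ and $\alpha\to0$ in any manner,*
$$\tilde\lambda_j\to\lambda_j,\qquad\|\tilde\gamma_j\|\to1,\qquad\|\gamma_j^*-\bar\gamma_j\|\to0 .$$

(ii) *Let $2<p\le\infty$, and let $\alpha_n\in(0,1]$ be any nonrandom sequence tending to zero. The following are equivalent.*

(a) $\liminf_{n\to\infty} n^{\kappa}\alpha_n^{\theta}>0$.

(b) *Whenever $X$ has a $p$th moment, $\lambda_j>0$ and the eigenfunctions belonging to $\lambda_j$ are regular, we have, for every sequence $\delta_n\to0$ with $\alpha_n\le\delta_n\le1$,*
$$\sup_{\alpha_n\le\alpha\le\delta_n}N(\gamma_j^*-\bar\gamma_j)\to0\quad\text{with probability }1.$$

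(c) *For every standard process with a $p$th moment, the choice $\alpha=\alpha_n$ gives $N(\gamma_1^*-\bar\gamma_1)=O_P(1)$.*

To compare arbitrary estimators we ignore signs, as do Holzmann and Wilk (2026), and use the pseudometric $d(f,g)=\min\{N(f-g),N(f+g)\}$.

**THEOREM 2.** *For any sequence of estimators $T_n=T_n(X_1,\dots,X_n)$ there is a standard process, with $E\|X\|^2<\infty$, for which $d(T_n,\gamma_1)$ does not tend to zero in probability.*

REMARKS. Part (i) of Theorem 1 contains Silverman's theorem for closed penalties, without his conditions on the eigenfunctions and the multiplicities. It comes from a routine perturbation argument, and the substance of the theorem is in part (ii). For the penalty $\int f''^2$, condition (a) says that $\alpha_n$ is at least a constant multiple of the entry in the following table.

| Error measured by | Regular functions include | $p\ge4$ | $2<p<4$ |
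|---|---|---|---|
| $\sup\lvert f\rvert$ | $\mathcal S$ | $n^{-4}$ | $n^{-8(1-2/p)}$ |
| $\sup\lvert f'\rvert$ | $\mathcal S$ | $n^{-4/3}$ | $n^{-8(1-2/p)/3}$ |
| $(\int f''^2)^{1/2}$ | $\mathcal S$ | $n^{-1}$ | $n^{-2(1-2/p)}$ |
| $\sup\lvert f''\rvert$ | $\mathcal V$ | $n^{-4/5}$ | $n^{-8(1-2/p)/5}$ |

The heuristic calculation in Section 6.4 of Silverman (1996) suggests taking $\alpha$ of order $n^{-1}$ to minimize the $L^2$ error. Under fourth moments this is also the least amount of smoothing that guarantees consistency in the roughness norm.

Since (b) is uniform in $\alpha$, it covers any data-dependent choice confined to $[\alpha_n,\delta_n]$, such as cross-validation over that interval.

The sequence $\alpha_n=1/\log(n+2)$ satisfies (a) for every $p>2$ and every $\theta$. Thus one estimator is consistent under any moment of order greater than 2, while by Theorem 2 none is consistent under second moments alone.

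### 4.2. *Proof of Theorem 1.*

*General structure.* Lemma 1 bounds the error in terms of $\Delta$. Using only the size of $\|\Delta\|$ in that bound would cost an iterated logarithm. Lemma 2 shows that the worst-case amplification of noise comes from frequencies of $Q$ near the reciprocal of the smallest permitted $\alpha$. Successive dyadic blocks of sample sizes therefore draw on different frequency bands, whose variances are summable. This gives Lemma 3 and the sufficiency of (a). Necessity is proved by comparing the estimate from a sample with the estimate from a reflection of that sample.

*Details of the proof.* The first lemma is deterministic. Put $\lambda=\lambda_j$, $J=\{k:\lambda_k=\lambda\}$ and
$$b=\|(I-S^2)P\|,\qquad r=b+\|\Delta\| .$$

**LEMMA 1.** *Suppose that $0<\eta\le\lambda$, that $\tilde\lambda_j\ge\eta$, and that $|\tilde\lambda_k-\lambda|\ge\eta$ for all $k\notin J$. There are $r_0>0$ and $C$, depending only on $\eta$ and an upper bound for $\lambda_1$, such that $r\le r_0$ implies*
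$$\|a_j-\tilde\gamma_j\|+\|\gamma_j^*-\bar\gamma_j\|\le Cr.\tag{5}$$
*If also the range of $P$ lies in $\mathcal B$, then*
$$N(\gamma_j^*-\bar\gamma_j)\le C\big[N((I-S^2)P)+N(S^2\Delta)+\{N(P)+N(S^2\Gamma)\}\,r\big].\tag{6}$$

PROOF. For $x$ in the range of $P$,
$$(S\hat\Gamma S-\lambda)Sx=S\Delta x-S\hat\Gamma(I-S^2)x,$$
and the right side has norm at most $Cr\|x\|$. Let $\tilde P$ project onto the span of $\{a_k:k\in J\}$. On the orthogonal complement of this span, the spectrum of $S\hat\Gamma S$ is at distance at least $\eta$ from $\lambda$. Hence $\|(I-\tilde P)Sx\|\le Cr\|x\|$, and by (1),
$$\|\tilde PSx-x\|\le Cr\|x\|.$$

For small $r$ the map $x\mapsto\tilde PSx$ is therefore injective from the range of $P$ to the range of $\tilde P$. These spaces have the same finite dimension, so $a_j=\tilde PSx$ for some $x$ in the range of $P$, with $\|x\|\le2$. For this $x$,
$$\|a_j-x\|\le Cr,\qquad\|\tilde\gamma_j-x\|\le\|S(a_j-x)\|+\|Sx-x\|\le Cr.$$
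It follows that $\|a_j-\tilde\gamma_j\|\le Cr$, that $\|\tilde\gamma_j\|\ge\frac12$ for small $r$, and that $h=(I-P)\gamma_j^*$ satisfies $\|h\|\le Cr$. With $g=P\gamma_j^*$ we have
$$\gamma_j^*-\bar\gamma_j=h-(1-\|g\|)\bar\gamma_j,\qquad0\le1-\|g\|\le\|h\|,\tag{7}$$
and (5) is proved.

By (2), $\tilde\lambda_j\gamma_j^*=\lambda g+y$, where
$$y=-\lambda(I-S^2)g+S^2\Gamma h+S^2\Delta\gamma_j^*,\qquad\|y\|\le Cr.$$
Applying $I-P$ gives $\tilde\lambda_jh=y-Py$. Therefore
$$\eta N(h)\le\lambda N((I-S^2)P)+N(S^2\Gamma)\|h\|+N(S^2\Delta)+N(P)\|y\|.$$
Together with (7) and $N(\bar\gamma_j)\le N(P)$, this proves (6). □

PROOF OF PART (i). We have
$$\|S\hat\Gamma S-\Gamma\|\le\|\Delta\|+2\|(I-S)\Gamma\|.$$
The first term tends to zero almost surely, by (B) with $q=1$ in the space of Hilbert–Schmidt operators. The second term and $b$ tend to zero with $\alpha$, by (1) and the compactness of $\Gamma$ and $P$. By (A), $\sup_k|\tilde\lambda_k-\lambda_k|\to0$.

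Let $\eta$ be half the distance from $\lambda$ to the rest of the spectrum of $\Gamma$, including 0. Then, almost surely, Lemma 1 applies for all large $n$ and all small $\alpha$, and (5) gives the result. □

For the next lemma, define the positive function $w$ and the operators $W_\beta$ by
$$w(y)^2=\min(y^\theta,y^{\theta-1}),\qquad W_\beta=w\big(\beta(I+Q)\big).$$
Since $0<\theta<1$, summing two geometric series shows that, for each $\rho\in(0,1)$,
$$\sup_{y>0}\sum_{m\in\mathbb Z}w(\rho^my)^2<\infty.\tag{8}$$
The lemma is a square-function estimate of Littlewood–Paley type.

**LEMMA 2.** *Let $T$ be a Hilbert–Schmidt operator. For $0<\beta\le\alpha\le1$,*
$$N(S_\alpha^2T)\le C\beta^{-\theta}\|W_\beta T\|_{HS}.\tag{9}$$
*For $0<\rho<1$ there is a constant $C_\rho$, independent of $T$ and $\beta$, such that*
$$\sum_{m\ge0}\|W_{\beta\rho^m}T\|_{HS}^2\le C_\rho\|T\|_{HS}^2.\tag{10}$$
*Finally,*
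$$N(S_\alpha^2T)=o(\alpha^{-\theta})\quad\text{as }\alpha\to0.\tag{11}$$

PROOF. Write $x=\sum_{l\ge0}x_l$, where $x_l$ is the spectral component of $x$ on which $2^l\le I+Q<2^{l+1}$. On this component $I+2^{-l}Q\le3$ and $I+\alpha Q\ge\max(1,\beta2^l)$. Since $S_\alpha^2x_l=S_{2^{-l}}^2(I+2^{-l}Q)S_\alpha^2x_l$, it follows from (3) that
$$N(S_\alpha^2x_l)\le\frac{3c_22^{l\theta}\|x_l\|}{\max(1,\beta2^l)}=3c_2\beta^{-\theta}w(\beta2^l)^2\|x_l\|\le C\beta^{-\theta}w(\beta2^l)\|W_\beta x_l\|.$$
The seminorm $x\mapsto N(S_\alpha^2x)$ is continuous on $H$, so we may sum over $l$. The Cauchy–Schwarz inequality and (8) give $N(S_\alpha^2x)\le C\beta^{-\theta}\|W_\beta x\|$, which implies (9).

The spectral theorem and (8) give $\sum_m\|W_{\beta\rho^m}x\|^2\le C_\rho\|x\|^2$. Summing over the images under $T$ of an orthonormal basis yields (10). As $w$ is bounded and $w(0+)=0$, dominated convergence gives $\|W_\alpha T\|_{HS}\to0$, so (11) follows from (9) with $\beta=\alpha$. □

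**LEMMA 3.** *Suppose that $X$ has a $p$th moment, $p>2$. Let $\beta_n=\beta n^{-s}$, where $0<\beta\le1$ and $s>0$. With probability 1,*
$$\sup_{\beta_n\le\alpha\le1}\big[N(S_\alpha^2\Delta_n)+\{1+N(S_\alpha^2\Gamma)\}\|\Delta_n\|\big]=o(n^{-\kappa}\beta_n^{-\theta}).\tag{12}$$

PROOF. If $p<4$, then (B) with $q=p/2$ gives $\|\Delta_n\|=o(n^{-\kappa})$, and (12) follows from (3).

Let $p\ge4$, so that $\kappa=\frac12$ and $Y=X\otimes X-\Gamma$ satisfies $E\|Y\|_{HS}^2<\infty$. For $m\ge1$, write $W^{(m)}=W_{\beta_{2^m}}$ and $g_m=\beta_{2^m}^\theta+\|W^{(m)}\Gamma\|_{HS}$. Define
$$U_m=\max n^{1/2}\|W^{(m)}\Delta_n\|_{HS},\qquad V_m=\max n^{1/2}\|\Delta_n\|_{HS},$$
the maxima being over $2^{m-1}<n\le2^m$. For such $n$ we have $\beta_{2^m}\le\beta_n\le2^s\beta_{2^m}$. By (9), the left side of (12) is at most
$$Cn^{-1/2}\beta_n^{-\theta}(U_m+g_mV_m).$$

Doob's maximal inequality, applied to the martingales $nW^{(m)}\Delta_n$ and $n\Delta_n$, gives
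$$EU_m^2\le8E\|W^{(m)}Y\|_{HS}^2,\qquad EV_m^2\le8E\|Y\|_{HS}^2.$$
By (10), both $\sum_mE\|W^{(m)}Y\|_{HS}^2$ and $\sum_mg_m^2$ are finite. Thus $\sum_m(U_m^2+g_m^2V_m^2)$ has finite expectation, and its terms tend to zero almost surely. □

PROOF THAT (a) IMPLIES (b). By (a), there is $\beta\in(0,1]$ such that $\alpha_n\ge\beta_n=\beta n^{-\kappa/\theta}$ for all $n$. As in the proof of part (i), almost surely (6) holds for all large $n$ and all $\alpha\le\delta_n$.

The terms of (6) that do not involve $\Delta$ are
$$N((I-S^2)P)+\{N(P)+N(S^2\Gamma)\}\,b.$$
The range of $P$ is finite-dimensional and consists of regular functions. By (4) and (11), these terms are $o(1)+o(\alpha^{-\theta})O(\alpha^\theta)$, and so tend to zero uniformly in $\alpha\le\delta_n$. The remaining terms tend to zero almost surely, uniformly in $\alpha\ge\beta_n$, by Lemma 3, because $n^{-\kappa}\beta_n^{-\theta}$ is constant. □

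Since functions in $\mathcal V$ are regular, (b) implies (c). For the last implication we need a supply of unfavourable directions.

**LEMMA 4.** *Let $G$ be a finite-dimensional subspace of $\mathcal V$, and let $\mathcal E$ be the set of unit vectors in $\mathcal V$ orthogonal to $G$. For every sufficiently small $\alpha$ there is $e\in\mathcal E$ with $N(S_\alpha^2e)\ge\frac12c_1\alpha^{-\theta}$. Moreover, $N$ is unbounded on $\mathcal E$.*

PROOF. Since $\mathcal V$ is dense, there is $x\in\mathcal V$ with $\|x\|\le1$ and $N(S^2x)\ge\frac34c_1\alpha^{-\theta}$. Let $P_G$ project onto $G$. By (11), $N(S^2P_Gx)\le\frac14c_1\alpha^{-\theta}$ for small $\alpha$, and normalizing $(I-P_G)x$ gives $e$. The vector $(I-P_G)S^2x$ lies in $\mathcal V$, has norm at most 1, and has seminorm at least $\frac34c_1\alpha^{-\theta}-N(P_G)$. Normalizing it and letting $\alpha\to0$ proves the second assertion. □

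*A family of standard processes.* Fix a unit vector $\gamma\in\mathcal V$ and a sequence in $\mathcal V$ that is dense in $H$. We choose $e_1,f_1,e_2,f_2,\dots$ in turn. Each $e_k$ is supplied by Lemma 4, with $G$ the span of $\gamma$ and the vectors already chosen. Each $f_k$ is obtained by Gram–Schmidt orthonormalization from the first member of the dense sequence that is not yet in the span. The result is an orthonormal basis of $H$ contained in $\mathcal V$.

Let $\pi_k>0$ and $A_k\ge1$ be such that $v_k=\pi_kA_k^2$ satisfies
$$v_1\le1/8,\qquad v_{k+1}\le v_k/16.\tag{13}$$
Let $X$ be the product of a random sign, taking the values $\pm1$ with equal probability, and an independent random function $U$ with distribution
$$U=\begin{cases}2\gamma&\text{with probability }1/2,\\ A_k(\gamma+e_k)\ \text{ or }\ A_k(\gamma-e_k)&\text{with probability }\pi_k/2\text{ each},\quad k\ge1,\\ f_k&\text{with probability }2v_k,\quad k\ge1,\\ 0&\text{otherwise.}\end{cases}\tag{14}$$
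The specified probabilities sum to at most $\frac12+3\sum v_k<1$. The covariance operator is
$$\Gamma=\lambda_1\gamma\otimes\gamma+\sum_k(v_k\,e_k\otimes e_k+2v_k\,f_k\otimes f_k),\qquad\lambda_1=2+\sum_kv_k<3.$$
By (13) the process is standard, with $\gamma_1=\gamma$.

PROOF THAT (c) IMPLIES (a). Suppose that $\zeta_n=n^\kappa\alpha_n^\theta$ tends to zero along a subsequence. For a member $n=n_k$ of the subsequence put $\varepsilon_k=\max(\zeta_n^{1/2},n^{-1/2})$ and
$$(\pi_k,A_k^2)=\begin{cases}(n^{-1},\ n^{2/p}\varepsilon_k)&\text{if }p<4,\\ (\varepsilon_k^2,\ 1)&\text{if }p\ge4.\end{cases}$$
In both cases
$$A_k\ge1,\qquad n\pi_k\ge1,\qquad A_k^2(\pi_k/n)^{1/2}=\varepsilon_kn^{-\kappa},\tag{15}$$
and $v_k\le\varepsilon_k$ once $\varepsilon_k\le1$.

At stage $k$, take $n_k>n_{k-1}$ so large that $\varepsilon_k\le2^{-k}$, that (13) holds, and that Lemma 4 supplies $e_k$ with
$$N(S_\alpha^2e_k)\ge\tfrac12c_1\alpha^{-\theta}\qquad\text{for }\alpha=\alpha_{n_k}.\tag{16}$$
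The process (14) is bounded if $p\ge4$. If $p<4$ it has a $p$th moment, since $\sum\pi_kA_k^p=\sum\varepsilon_k^{p/2}<\infty$.

Now let $n=n_k$, $\alpha=\alpha_n$ and $k\to\infty$. The reflected sample $X_i'=X_i-2(X_i,e_k)e_k$ has the same distribution as the original one. Quantities computed from it will carry a prime. From (14),
$$D=\hat\Gamma-\hat\Gamma'=2t(\gamma\otimes e_k+e_k\otimes\gamma),\qquad t=n^{-1}\sum_i(X_i,\gamma)(X_i,e_k),$$
so that $\|D\|=2|t|$ and $D\gamma=2te_k$.

Let $u$ and $u'$ be the two values of $\gamma_1^*$, with signs chosen to make their inner products with $\gamma$ nonnegative. By part (i) and (5), the vectors $u,u',a_1,a_1'$ tend to $\gamma$ in probability, the norms of $Sa_1$ and $Sa_1'$ tend to 1, and the estimated eigenvalues are consistent. Applying (A) to $S\hat\Gamma S$ and $S\hat\Gamma'S$, we find that, with probability tending to 1,
$$|\tilde\lambda_1-\tilde\lambda_1'|+\|u-u'\|\le C|t|.\tag{17}$$

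Subtracting the two versions of (2) gives
$$u-u'=\frac{2t}{\tilde\lambda_1}S^2e_k+\frac1{\tilde\lambda_1}S^2D(u-\gamma)+S^2\hat\Gamma'\Big(\frac u{\tilde\lambda_1}-\frac{u'}{\tilde\lambda_1'}\Big).$$
The second term has seminorm $o_P(1)|t|\alpha^{-\theta}$, by (3). So has the third, by (17) and the bound
$$N(S^2\hat\Gamma')\le N(S^2\Gamma)+c_2\alpha^{-\theta}\|\Delta'\|=o_P(\alpha^{-\theta}),\tag{18}$$
which uses (11). Since $\lambda_1<3$, it follows from (16) that, with probability tending to 1,
$$N(u-u')\ge\tfrac14c_1|t|\alpha^{-\theta}.\tag{19}$$

The variable $nt/A_k^2$ is a sum of $n$ independent symmetric variables with values in $\{0,\pm1\}$ and variance $\pi_k$. Its fourth moment is at most $n\pi_k+3(n\pi_k)^2\le4(n\pi_k)^2$. By (C) and (15), with probability at least $1/16$,
$$|t|\alpha^{-\theta}\ge2^{-1/2}\varepsilon_k/\zeta_n\ge(2\zeta_n)^{-1/2},$$
and the right side tends to infinity. Now $N(u-u')\le N(u-\gamma)+N(u'-\gamma)$, and the two summands have the same distribution. Hence (19) gives
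$$\liminf_{k\to\infty}\operatorname{pr}\{N(u-\gamma)>L\}\ge1/32\qquad\text{for every }L.$$
Thus (c) fails, and Theorem 1 is proved. □

### 4.3. *Proof of Theorem 2.*

We use the observation of Bahadur and Savage (1956) that an event too rare to be seen can alter an expectation. Dembo and Peres (1994) found a related distinction between first and higher moments in testing hypotheses about a mean.

Take the process (14) with $A_k=1$ and $v_k=\pi_k=16^{-k}$. By Lemma 4 we can arrange that
$$v_kN(e_k)\ge12\{3+2N(\gamma)\}.$$
Let $F_0$ be the law of $U$ and $\Gamma$ its covariance. We consider two operations on this law.

*Deletion at $k$* moves the probability $v_k/2$ from $\gamma-e_k$ to 0. This changes the covariance only on the span of $\gamma$ and $e_k$, where its matrix becomes
$$\begin{pmatrix}\lambda_1-v_k/2&v_k/2\\ v_k/2&v_k/2\end{pmatrix}.$$
The larger eigenvalue $\mu$ lies in $[\lambda_1-v_k/2,\lambda_1]$. The determinant is $v_k(\lambda_1-v_k)/2$, so the smaller eigenvalue lies in $(v_k/4,v_k/2)$. The process is therefore still standard.

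Its leading eigenfunction $\gamma^{(k)}$ is proportional to $\gamma+\omega e_k$, where $\omega=v_k/(2\mu-v_k)\in[v_k/6,1]$. Consequently
$$d(\gamma^{(k)},\gamma)\ge v_kN(e_k)/12-2N(\gamma)\ge3.\tag{20}$$

*Restoration at $k$ with amplitude $A\ge1$* follows a deletion at $k$, and moves probability $v_k/(2A^2)$ from 0 to $A(\gamma-e_k)$. It returns the covariance exactly to $\Gamma$.

Suppose that $T_n$ is consistent for every standard process. Starting with $k_1=1$ and $n_0=0$, carry out the following steps for $l=1,2,\dots$.

1. Obtain $F_l'$ from $F_{l-1}$ by deletion at $k_l$.
2. Using consistency under $F_l'$, choose $n_l>n_{l-1}$ such that $d(T_{n_l},\gamma^{(k_l)})\le1$ with probability at least $1-1/l$ under that law.
3. Obtain $F_l$ from $F_l'$ by restoration at $k_l$ with $A^2=ln_l$.
4. Choose $k_{l+1}>k_l$ with $v_{k_{l+1}}\le1/(ln_l)$.

Let $F_\infty$ be the law that results from all these changes. Each deletion and its restoration leave the contribution of the affected atom to $E\,U\otimes U$ unchanged. Hence $F_\infty$ has covariance $\Gamma$, and it defines a standard process with $E\|X\|^2<\infty$ and $\gamma_1=\gamma$.

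The total variation distance between $F_\infty$ and $F_l'$ is at most
$$\frac1{ln_l}+\frac12\sum_{m>l}v_{k_m}\le\frac2{ln_l}.$$
For samples of size $n_l$ it is therefore at most $2/l$. By step 2 and (20), under $F_\infty$ we have $d(T_{n_l},\gamma)\ge2$ with probability at least $1-3/l$. This contradicts consistency. □

## 5. The best rate of convergence.

Let $\theta<\varphi\le1$. Say that $f$ *has smoothness $\varphi$ with constant $M$* if it is regular and
$$\|f-S_\beta^2f\|\le M\beta^\varphi\qquad\text{for }0<\beta\le1.$$
This plays the part of a source condition in regularization theory [Engl, Hanke and Neubauer (1996)]. Every $f\in\mathcal V$ has smoothness 1 with constant $\|Qf\|$.

Let $\mathcal F_M$ be the class of processes for which $\|X\|$ has $L^p$ norm at most $M$, $\lambda_1-\lambda_2\ge1$, and $\gamma_1$ has smoothness $\varphi$ with constant $M$.

**THEOREM 3.** *Let $2<p\le\infty$ and $\theta<\varphi\le1$. Take $\alpha=n^{-\kappa/\varphi}$, and put $\rho_n=n^{-\kappa(1-\theta/\varphi)}$.*

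(i) *If $X$ has a $p$th moment, $\lambda_j>0$, and the eigenfunctions belonging to $\lambda_j$ have smoothness $\varphi$, then $N(\gamma_j^*-\bar\gamma_j)=O(\rho_n)$ with probability 1.*

(ii) *For each $M$ such that $\mathcal F_M$ is nonempty,*
$$\lim_{L\to\infty}\limsup_{n\to\infty}\sup_{\mathcal F_M}\operatorname{pr}\{N(\gamma_1^*-\bar\gamma_1)>L\rho_n\}=0.$$

(iii) *If $M$ is sufficiently large, there is $c>0$ such that, for all large $n$ and every estimator $T_n$,*
$$\sup_{\mathcal F_M}\operatorname{pr}\{d(T_n,\gamma_1)\ge c\rho_n\}\ge\tfrac14.$$

For instance, take the penalty $\int f''^2$, a process with a fourth moment, and a simple positive eigenvalue with $\gamma_j\in\mathcal V$. Then $\alpha=n^{-1/2}$ makes the integrated squared second derivative of the error $O(n^{-1/2})$ almost surely.

PROOF. Suppose that $f$ has smoothness $\varphi$ with constant $M$. The identity $S_{\beta/2}^2-S_\beta^2=\frac12S_{\beta/2}^2(I-S_\beta^2)$ and (3) give
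$$N(S_{\beta/2}^2f-S_\beta^2f)\le CM\beta^{\varphi-\theta}.$$
Sum this inequality over $\beta,\beta/2,\beta/4,\dots$ and use the first part of (4). We obtain
$$N(f-S_\beta^2f)\le CM\beta^{\varphi-\theta},\qquad N(f)\le CM+c_2\|f\|,\tag{21}$$
the second bound following from the first with $\beta=1$.

Note that $\rho_n=\alpha^{\varphi-\theta}=n^{-\kappa}\alpha^{-\theta}$. By (3) and (21), the terms of (6) not involving $\Delta$ are $O(\rho_n)$. The others are $o(\rho_n)$ almost surely, by Lemma 3. This proves (i).

For (ii), let $q=\min(p/2,2)$ and $Y_i=X_i\otimes X_i-\Gamma$. Symmetrization gives
$$E\Big\|\sum_{i\le n}Y_i\Big\|_{HS}^q\le2^qE\Big(\sum_{i\le n}\|Y_i\|_{HS}^2\Big)^{q/2}\le2^qnE\|Y_1\|_{HS}^q .$$
Hence $E\|\Delta\|\le Cn^{-\kappa}$ uniformly over $\mathcal F_M$. In this class $1\le\lambda_1\le M^2$ and $b\le M\alpha^\varphi$. For $b\le1$, the minimax characterization of eigenvalues gives
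$$\tilde\lambda_2\le\lambda_2+\|\Delta\|,\qquad\tilde\lambda_1\ge(S\gamma_1,\hat\Gamma S\gamma_1)\ge\lambda_1(1-b)^2-\|\Delta\|.$$
Thus Lemma 1 applies with $\eta=\frac12$, with probability tending to 1 uniformly over the class. When it applies, (6) and (21) bound the error by $C(\rho_n+\alpha^{-\theta}\|\Delta\|)$. Markov's inequality proves (ii).

For (iii) we use Le Cam's two-point method [see Tsybakov (2009), Chapter 2]. Fix a unit vector $\gamma\in\mathcal V$ with $N(\gamma)>0$. Choose $x$ with $\|x\|\le1$ and $N(S_\alpha^2x)\ge\frac12c_1\alpha^{-\theta}$, and put
$$z=S_\alpha^2x-(S_\alpha^2x,\gamma)\gamma.$$
Then $z\in\mathcal V$, $z$ is orthogonal to $\gamma$, $\|z\|\le1$, and $N(z)$ is of exact order $\alpha^{-\theta}$. Since $\|(I-S_\beta^2)S_\alpha^2\|\le\min(1,\beta/\alpha)$,
$$\|z-S_\beta^2z\|\le(\beta/\alpha)^\varphi+\beta\|Q\gamma\|.\tag{22}$$

Let $X$ again be $U$ multiplied by an independent random sign. This time $U=2\gamma$ with probability $\frac12$, $U=A(\gamma\pm z)$ with probabilities $\pi_0(1\pm\tau)/2$, and $U=0$ otherwise. We compare $\tau=0$ with $\tau=\tau_1$, where
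$$(A,\pi_0,\tau_1)=\begin{cases}(n^{1/p},\ (2n)^{-1},\ 1)&\text{if }p<4,\\ (1,\ \tfrac12,\ n^{-1/2})&\text{if }p\ge4.\end{cases}$$
The $L^p$ norm of $\|X\|$ is bounded in $n$. With $v=\pi_0A^2\le\frac12$, the covariance is
$$(2+v)\gamma\otimes\gamma+v\,z\otimes z+v\tau(\gamma\otimes z+z\otimes\gamma).$$
Its largest eigenvalue $\mu$ lies in $[2+v,\,2+v+v\|z\|^2]$, and the next is at most $\frac12$.

For $\tau=0$ the leading eigenfunction is $\gamma$. For $\tau=\tau_1$ it is $\gamma^\dagger=(\gamma+\omega z)/\|\gamma+\omega z\|$, where, since $v\tau_1=\alpha^\varphi/2$,
$$\omega=\frac{v\tau_1}{\mu-v\|z\|^2}\in[\alpha^\varphi/6,\ \alpha^\varphi/4].$$
By (22), both processes belong to $\mathcal F_M$ for some $M$ independent of $n$. Also $N(\gamma^\dagger-\gamma)$ is of exact order $\omega N(z)$, and hence of exact order $\rho_n$, while $N(\gamma^\dagger+\gamma)\to2N(\gamma)>0$. So $d(\gamma,\gamma^\dagger)\ge2c\rho_n$ for large $n$.

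The chi-squared divergence of the second law from the first is $\pi_0\tau_1^2=1/(2n)$. For samples of size $n$ it is at most $e^{1/2}-1<1$, so the total variation distance is at most $\frac12$. The events $\{d(T_n,\gamma)<c\rho_n\}$ and $\{d(T_n,\gamma^\dagger)<c\rho_n\}$ are disjoint. The two probabilities of error therefore sum to at least $\frac12$, which proves (iii). □

## 6. How much smoothing does a given process need?

Condition (a) protects against every process in a moment class, and a particular process may need less. For Gaussian processes, the error behaves like one smoothed curve divided by $(n\lambda_j)^{1/2}$.

**THEOREM 4.** *Let $X$ be Gaussian, and suppose that every eigenfunction with a positive eigenvalue is regular. Let $\lambda_j>0$ be simple, let $\alpha=\alpha_n\to0$ be nonrandom, and put $m_n^2=E\,N(S_\alpha^2X)^2$. There are random functions $Z_n$, each distributed as $X$, such that*
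$$N(\gamma_j^*-\bar\gamma_j)=(n\lambda_j)^{-1/2}N(S_\alpha^2Z_n)+o_P(1+n^{-1/2}m_n).\tag{23}$$
*The left side tends to zero in probability if and only if $m_n^2=o(n)$.*

PROOF. Put $L_n=1+n^{-1/2}m_n$. For a fixed $k$ with $\lambda_k>0$, let $\xi_i=(X_i,\gamma_k)$, $V=n^{-1}\sum\xi_i^2$ and
$$Z^{(k)}=\xi_1\gamma_k+(nV)^{-1/2}\sum_i\xi_i(X_i-\xi_i\gamma_k).$$
The Gaussian residuals $X_i-\xi_i\gamma_k$ are independent of the $\xi_i$. Conditioning on the $\xi_i$ shows that $Z^{(k)}$ is distributed as $X$. Since $V\to\lambda_k$,
$$\hat\Gamma\gamma_k=\{\lambda_k+o_P(1)\}\gamma_k+(V/n)^{1/2}Z^{(k)}.\tag{24}$$
In particular, $N(S^2\hat\Gamma\gamma_k)=O_P(L_n)$, because $\gamma_k$ is regular.

Fix $K$ with $\lambda_K>0$. If $\|x\|\le1$ and $x$ is orthogonal to $\gamma_1,\dots,\gamma_K$, the Cauchy–Schwarz inequality gives
$$N(S^2\hat\Gamma x)\le n^{-1}\sum_i|(X_i,x)|\,N(S^2X_i)\le(\lambda_{K+1}+\|\Delta\|)^{1/2}\Big\{n^{-1}\sum_iN(S^2X_i)^2\Big\}^{1/2}.$$
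The expression in braces has mean $m_n^2$, and $\lambda_{K+1}$ can be made arbitrarily small. Combining this with the bounds for $\gamma_1,\dots,\gamma_K$ yields
$$N(S^2\hat\Gamma)=o_P(n^{1/2}L_n).$$
As in (18), we also have $N(S^2\hat\Gamma)=o_P(\alpha^{-\theta})$.

Choose the sign of $\gamma_j^*$ so that $\bar\gamma_j=\gamma_j$. By (5), $\|\gamma_j^*-\gamma_j\|=O_P(\alpha^\theta+n^{-1/2})$. The two bounds on $N(S^2\hat\Gamma)$ then give $N(S^2\hat\Gamma(\gamma_j^*-\gamma_j))=o_P(L_n)$. Substituting this and (24) in (2), we obtain
$$\gamma_j^*=\{1+o_P(1)\}S^2\gamma_j+\{1+o_P(1)\}(n\lambda_j)^{-1/2}S^2Z^{(j)}+R_n,\qquad N(R_n)=o_P(L_n).$$
Since $N(S^2\gamma_j-\gamma_j)\to0$, this proves (23) with $Z_n=Z^{(j)}$.

If $m_n^2=o(n)$, consistency follows at once. Conversely, suppose that $m_n^2/n$ is bounded away from zero along a subsequence. Along it the remainder in (23) is $o_P(n^{-1/2}m_n)$. A continuous seminorm of a centred Gaussian vector has fourth moment at most a universal constant times the square of its second moment [Ledoux and Talagrand (1991), Corollary 3.2]. By (C), $N(S^2Z_n)\ge m_n/2$ with probability bounded away from zero, and so the error does not tend to zero in probability. □

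## 7. An example.

Take $\mathcal J=[0,1]$, the periodic penalty $\int f''^2$, and $N(f)^2=\int f''^2$. Let
$$X=\sum_{\nu\in\mathbb Z}\sigma_\nu\xi_\nu\phi_\nu,$$
where the $\phi_\nu$ are the real Fourier functions and the $\xi_\nu$ are independent standard normal variables. Suppose that the variances $\sigma_\nu^2$ are positive and distinct, with $\sigma_\nu^2\sim(2\pi\nu)^{-2}$. The eigenfunctions are infinitely smooth, while the spectrum of the curves decays like that of Brownian motion.

Here
$$N(S^2X)^2=\sum_\nu q_\nu\xi_\nu^2,\qquad q_\nu=\frac{\sigma_\nu^2(2\pi\nu)^4}{\{1+\alpha(2\pi\nu)^4\}^2}.$$
By convergence of Riemann sums, as $\alpha\to0$,
$$m_n^2=\sum_\nu q_\nu\sim\frac{\alpha^{-3/4}}\pi\int_0^\infty\frac{x^2\,dx}{(1+x^4)^2}=\frac{\alpha^{-3/4}}{8\sqrt2}.$$
The variance of $N(S^2X)^2$ is $2\sum q_\nu^2=O(\alpha^{-1/2}m_n^2)=o(m_n^4)$, so $N(S^2X)^2/m_n^2\to1$ in probability.

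Theorem 4 now shows that, for $\alpha\to0$, the roughness of the error tends to zero in probability exactly when $n^{4/3}\alpha\to\infty$. On the boundary $\alpha=cn^{-4/3}$,
$$\int_0^1\{(\gamma_j^*-\bar\gamma_j)''\}^2\to\frac1{8\sqrt2\,\lambda_jc^{3/4}}\quad\text{in probability},$$
and if $n^{4/3}\alpha\to0$ the integral tends to infinity in probability. The estimates are consistent in $L^2$ in all three cases.
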